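\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ent}{\mathsf{H}}

\title{A Direct Proof of the Vulnerability of MRD-Code-based\\
Universal Secure Network Coding to Time-Varying Wiretaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Shioji, Matsumoto and Uyematsu showed that no choice of parameters makes the
MRD-code-based scheme of Silva and Kschischang universally secure against an
eavesdropper who may move the taps at every time slot. This paper proves their
theorem in full, in a few lines and without any lemma. A base-field symbol of
the secret is a sum of linear forms, one for each time slot, and one link with
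a suitable coding vector reveals each summand. The argument adapts a known
attack on linear secret sharing. We also apply it to restricted tapping
duration, where it gives a necessary and sufficient rank condition for
universal security.
\end{abstract}

\section{Introduction}

In network coding~\cite{ACLY}, intermediate nodes combine the packets they
receive. Cai and Yeung~\cite{CY} showed that randomized pre-coding at the source
can hide a message from an adversary who taps a limited number of links, if the
pre-coding is matched to the network code. Silva and Kschischang~\cite{SK}
removed the need for this matching by combining coset coding~\cite{OW} with
maximum rank distance (MRD) codes~\cite{Gab}. Their scheme is universal, meaning
that it is secure over every linear network code. It spreads one message over
$m$ time slots, during which the taps are assumed to stay in place.

Shioji et al.~\cite{SMU} allowed the taps to move. Their main theorem
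\cite[Theorem~2]{SMU} says that universal security then fails for all code
parameters, even with one tap per time slot. Their proof first treats the
largest number of taps by counting and contradiction, and then reduces the
other cases to that one. Later works such as \cite{Mat,KMU} cite the result,
and we know of no other published proof.

We prove the theorem by writing down the attack. The underlying idea is known
in leakage-resilient secret sharing: when reconstruction is linear, each share
need only leak its own contribution to one subfield symbol of the secret.
Benhamouda et al.~\cite{BDIR} point out this weakness for fields of small
characteristic, and Tjuawinata and Xing~\cite{TX} spell out the attack for
general linear schemes over extension fields. The repair schemes of Guruswami
and Wootters~\cite{GW} rest on a related idea. What we add is the observation
that, if the \emph{time slots} rather than the packets are taken as the shares,
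the leakage needed from each share is exactly what one link can carry. No
result of these papers is needed in the proof.

The rest of the paper proceeds as follows. Section~2 fixes the notation and
recalls the universal code. Section~3 recalls the eavesdropping model and
illustrates the attack. Section~4 proves the theorem, compares the proof with
the original one, and treats restricted tapping duration. Section~5 concludes.

\section{Preliminaries}

This section collects the definitions needed to state the theorem. We write
$\Ent$ for entropy and $I$ for mutual information.

\subsection{Extension Field}

Fix any basis of $\F_{q^m}$ over $\F_q$, and let $y^{(t)}\in\F_q$ be the $t$-th
coordinate of $y\in\F_{q^m}$. For $x=(x_1,\dots,x_n)^T\in\F_{q^m}^n$, put
\[
 x^{(t)}\triangleq(x_1^{(t)},\dots,x_n^{(t)})^T\in\F_q^n ,
\]
and let $\bar x\in\F_q^{mn}$ be the column obtained by stacking
$x^{(1)},\dots,x^{(m)}$. The map $x\mapsto\bar x$ is an $\F_q$-linear bijection.

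\subsection{Network Coding}

In each time slot the source feeds a vector $v\in\F_q^n$ into an error-free
network that performs linear network coding~\cite{LYC}. A link then carries the
symbol $\vec b\cdot v$, where $\vec b\in\F_q^n$ is its global coding vector
(GCV). We assume that the receiver can recover $v$.

\subsection{Universal Secure Network Code}\label{sec:code}

Let $1\le k\le n$, and let $H\in\F_{q^m}^{k\times n}$ have rank $k$. The secret
$S=(S_1,\dots,S_k)^T$ is uniform on $\F_{q^m}^k$. In \emph{coset coding} with
$H$, the source draws $X\in\F_{q^m}^n$ uniformly from the solutions of
\[
 S=HX ,
\]
and sends $X^{(t)}$ at time $t=1,\dots,m$. Since all cosets of $\ker H$ have
the same size, $X$ is uniform on $\F_{q^m}^n$.

The \emph{universal code} of Silva and Kschischang is the special case in which
$m\ge n>k$ and $H$ is a parity check matrix of an $[n,n-k]$ MRD code. It has
the following guarantee against fixed taps, which the proof of
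Theorem~\ref{thm:main} does not use.

\begin{proposition}[{\cite[Section~V]{SK}}]\label{prop:SK}
The universal code satisfies $I(S;BX)=0$ for every $B\in\F_q^{(n-k)\times n}$.
\end{proposition}

\noindent For $\vec b\in\F_q^n$ we have
$\vec b\cdot X^{(t)}=(\vec b\cdot X)^{(t)}$. Hence the universal code leaks
nothing to taps that involve at most $n-k$ GCVs over the whole transmission.

\section{Stronger Eavesdropping Model}

We now recall the model of \cite{SMU} and look at its smallest instance.

\subsection{Model Definition}

At time $t$ the eavesdropper taps $\mu$ links, whose GCVs form the rows of a
matrix $B_t\in\F_q^{\mu\times n}$. The matrix may vary with $t$, and the whole
observation is
\[
 \tilde W\triangleq\bigl(B_1X^{(1)},\dots,B_mX^{(m)}\bigr).
\]

\begin{definition}[{universal $m$-strong security \cite[Definition~3]{SMU}}]
\label{def:sec}
A scheme attains universal $m$-strong security for $\mu$ if the receiver can
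recover $S$ and
\[
 I(S;\tilde W)=0\quad\text{for all }B_1,\dots,B_m\in\F_q^{\mu\times n}.
\]
\end{definition}

\noindent The first requirement always holds for coset coding. The second
ranges over all matrices because a universal scheme must be secure whichever
GCVs occur in the network.

\subsection{Code Example}\label{sec:example}

Take the code of \cite[Section~3.2]{SMU}, with $q=2$, $n=m=2$, $k=1$ and
$H=[1,\alpha]$, where $\alpha^2=\alpha+1$ and $y=y^{(1)}\alpha+y^{(2)}$.
Expanding $S_1=X_1+\alpha X_2$ and grouping the terms by time slot gives
\begin{equation}\label{eq:example}
 S_1^{(1)}=\bigl(X_1^{(1)}+X_2^{(1)}\bigr)+X_2^{(2)},\qquad
 S_1^{(2)}=X_2^{(1)}+X_1^{(2)}.
\end{equation}
The first equation is already an attack: tap the GCV $(1,1)^T$ at time $1$ and
the GCV $(0,1)^T$ at time $2$, and add the two bits to obtain $S_1^{(1)}$.

\section{Security Analysis}

Grouping the terms by time slot is possible for every code, and it proves the
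theorem for all $\mu$ at once.

\subsection{Proof of Vulnerability for All $\mu\ge1$}

\begin{theorem}\label{thm:main}
For all $q,m,n$, all $k\ge1$, every $H\in\F_{q^m}^{k\times n}$ of rank $k$ and
every basis of $\F_{q^m}$, coset coding with $H$ fails to attain universal
$m$-strong security for every $\mu\ge1$.
\end{theorem}

\begin{proof}
Since $S=HX$, the symbol $S_1^{(1)}$ is an $\F_q$-linear function of the $mn$
symbols $X_i^{(t)}$. Collecting the coefficients of time slot $t$ into a vector
$\vec c_t\in\F_q^n$, we have
\begin{equation}\label{eq:key}
 S_1^{(1)}=\vec c_1\cdot X^{(1)}+\dots+\vec c_m\cdot X^{(m)} .
\end{equation}
As $\mu\ge1$, we can choose each $B_t$ with $\vec c_t^{\,T}$ in its row space.
Then $\tilde W$ determines every summand in Eq.~\eqref{eq:key}. The uniform
symbol $S_1^{(1)}$ is thus a function of $\tilde W$ as well as of $S$, so
\[
 I(S;\tilde W)\ge\Ent\bigl(S_1^{(1)}\bigr)=\log q>0. \qedhere
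\]
\end{proof}

Applied to the universal code with $1\le\mu\le n-k$, this is
\cite[Theorem~2]{SMU}, and the case $\mu=n-k$ is \cite[Theorem~1]{SMU}. The
attack does not depend on degenerate taps. For $\mu\le n$ every $B_t$ can be
taken of rank $\mu$, because any vector, zero or not, lies in a
$\mu$-dimensional subspace of $\F_q^n$.

\subsection{Comparison with the Original Proof}

The proof in \cite{SMU} expresses security through numbers of solutions
(Lemma~1) and, for $\mu=n-k$, turns this into injectivity of $H$ on certain
sets (Lemma~2 and Corollary~1). It combines $q+1$ tapping patterns to produce
$q^{mk}+1$ distinct syndromes, a contradiction (Theorem~1). A three-case
analysis then passes from security for $\mu=1$ to security for $\mu=n-k$
(Lemma~3). Equation~\eqref{eq:key} replaces all of these steps. It also names
the taps and the leaked symbol, so that even the standard row-space criterion
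for leakage~\cite{RS} is unnecessary.

The direct proof also avoids a step that is left unjustified in \cite{SMU}.
Case~3 of Lemma~3 there asserts that if $n-k$ single-link tapping patterns
together rule out a value of the secret, then one of them does so alone. This
is not true of tapping patterns in general. Take a universal code with $n=m=3$
and $k=1$. By Proposition~\ref{prop:SK}, the vectors in Eq.~\eqref{eq:key} are
linearly independent, and neither of the patterns
$(\vec c_1,\vec c_2,\vec c_1)$ and $(\vec c_3,\vec c_3,\vec c_3)$ leaks
anything. Together they form matrices $B_t$ of rank $2$ that reveal
$S_1^{(1)}$. The statement of that lemma remains true, since by
Theorem~\ref{thm:main} its hypothesis is never met.

\subsection{Restricted Tapping Time}

The same argument applies to the setting of \cite[Section~4.3]{SMU}, where the
eavesdropper is active in only $m'$ time slots, $1\le m'\le m$. Call a scheme
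\emph{$(\mu,m')$-secure} if $I(S;\tilde W)=0$ for all
$B_1,\dots,B_m\in\F_q^{\mu\times n}$ of which at most $m'$ are nonzero. Writing
Eq.~\eqref{eq:key} for all $mk$ coordinates of $S$ defines matrices
$C_t\in\F_q^{mk\times n}$, depending only on $H$ and the basis, such that
\[
 \bar S=C_1X^{(1)}+\dots+C_mX^{(m)}.
\]
For $M\subseteq\{1,\dots,m\}$, let $C_M$ be the $mk\times n|M|$ matrix with the
blocks $C_t$, $t\in M$, side by side. Its rank is $0$ when $M$ is empty. The
condition below is the usual one for an eavesdropper who sees every symbol sent
outside $M$ (cf.~\cite{OW}). The point is that one tap per slot already forces
it.

\begin{theorem}\label{thm:time}
Let $\mu\ge1$. Coset coding with $H$ is $(\mu,m')$-secure if and only if
$\operatorname{rank}C_M=mk$ for every $M$ with $|M|=m-m'$. In particular,
$(\mu,m')$-security does not depend on $\mu\ge1$.
\end{theorem}

\begin{proof}
Suppose that $\operatorname{rank}C_M<mk$ for one such $M$. Choose a nonzero
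$u\in\F_q^{mk}$ with $u^TC_t=0$ for all $t\in M$. Then
\[
 u^T\bar S=\sum_{t\notin M}(u^TC_t)X^{(t)}
\]
is uniform on $\F_q$, and it is revealed by tapping the GCV $C_t^Tu$ in each of
the $m'$ slots $t\notin M$. Hence $I(S;\tilde W)\ge\log q$.

Conversely, assume the rank condition. Given the $B_t$, choose $M$ with
$|M|=m-m'$ and $B_t=O$ for $t\in M$. Since $X$ is uniform,
$\sum_{t\in M}C_tX^{(t)}$ is uniform on $\F_q^{mk}$ and independent of
$Z\triangleq(X^{(t)})_{t\notin M}$. Thus $\bar S$ is uniform given any value of
$Z$. As $\tilde W$ is a function of $Z$, we get $I(S;\tilde W)=0$.
\end{proof}

\begin{corollary}\label{cor:time}
For every $\mu\ge1$, the universal code is $(\mu,m')$-secure if $m'\le n-k$,
and is not $(\mu,m')$-secure if $m'>m(n-k)/n$. When $m=n$, it is therefore
$(\mu,m')$-secure if and only if $m'\le n-k$.
\end{corollary}

\begin{proof}
If $m'\le n-k$ and $\mu=1$, at most $n-k$ nonzero GCVs are tapped in total, so
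Proposition~\ref{prop:SK} gives security. Theorem~\ref{thm:time} extends this
to all $\mu$. If $m'>m(n-k)/n$, then $C_M$ has $n(m-m')<mk$ columns, and the
rank condition fails.
\end{proof}

It follows that the condition $\mu\le n-1$, stated as necessary in
\cite[Eq.~(21)]{SMU}, is not necessary. Its derivation counts $m'\mu$
independent observations even when $\mu>n$. For a direct check, fix either
$X^{(1)}$ or $X^{(2)}$ in Eq.~\eqref{eq:example}. The other vector is then
mapped bijectively to $S$, so that code is secure for $\mu=n=2$ and $m'=1$.

\section{Conclusion}

We derived the theorem of Shioji et al., for all code parameters and every
positive number of taps, by splitting one decoding equation according to time
slots. Under restricted tapping duration, the same splitting gives an exact
rank condition for universal security that does not involve the number of taps.
For the universal code with $m=n$, this condition becomes $m'\le n-k$. For
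$m>n$, we have not determined which MRD codes and bases satisfy it in the range
$n-k<m'\le m(n-k)/n$.

\end{document}
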